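# Uniqueness and Multiplicity of Equilibrium with Welfare Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this study, we determine when competitive equilibrium is unique in a complete-market exchange economy whose finitely many agents face *welfare constraints*: no continuation value may fall below the value of defaulting and consuming a fraction $\delta\in(0,1]$ of income. Incomes are required to have finite present value. For constant relative risk aversion $\gamma$, every such economy, with arbitrary incomes and agent-specific preference weights, has at most one equilibrium allocation if and only if
$$1<\gamma\le 2\quad\text{and}\quad \delta\le\frac{\gamma}{\gamma-1}\,2^{-1/(\gamma-1)}.$$
In this region we also prove existence when $\delta<1$. We then consider identical preferences and default to autarky ($\delta=1$). Among all increasing, strictly concave, continuously differentiable utility functions with the Inada conditions, $u(c)=-1/c$ is the only one, up to an affine transformation, that guarantees at most one equilibrium allocation. In particular, identical logarithmic agents can have several constrained efficient equilibria.

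**Keywords**: welfare constraints, limited commitment, uniqueness of equilibrium, general utility, duality approach, singular control problem

## 1 Introduction

This study asks whether prices and consumption are determinate when every participant in a market faces a welfare constraint. Such a constraint keeps an agent's continuation value above a floor at all dates and in all states. Its main source is limited commitment. An agent who defaults loses access to markets and keeps a fraction $\delta$ of her income, so she honors only those plans that always beat this alternative. Kehoe and Levine (1993) introduced the corresponding equilibrium, and Alvarez and Jermann (2000) implemented it with endogenous credit limits.

Recently, Jeon and Kwak (2022) solved the problem of one agent with a constant floor and a general utility function, and showed how the floor becomes a minimum wealth level. Ha et al. (2026) treat floors that move over time. Both papers take prices as given. In equilibrium, credit limits depend on prices and prices depend on credit limits. The theory predicts a credit limit only if this loop has a single solution.

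Without welfare constraints there are two classical routes to uniqueness. Identical agents with constant relative risk aversion (CRRA) aggregate to a representative agent, and relative risk aversion at most one gives gross substitutes (Dana (1993)). We show that both routes fail under welfare constraints, and we identify the condition that replaces them. Throughout, markets are complete and incomes have finite present value. For $1<\gamma\le2$, put
$$\bar\delta(\gamma):=\frac{\gamma}{\gamma-1}\,2^{-1/(\gamma-1)}. \tag{1}$$
This function increases from $0$ to $\bar\delta(2)=1$.

Our first result is positive. Suppose each agent has CRRA utility with $\gamma_i\in(1,2]$ and keeps at most the fraction $\bar\delta(\gamma_i)$ of her income after default. Then there is at most one equilibrium allocation. If the retained fractions are also bounded away from one, an equilibrium exists and prices are unique up to scale. Apart from finiteness of the default utilities, incomes, the filtration and the weights that agents put on dates and states are arbitrary.

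Our second result is that the condition is exact. For every other pair $(\gamma,\delta)\in(0,\infty)\times(0,1]$, some economy has two equilibrium allocations. For $\delta<1$ these economies have four agents with agent-specific weights. Thus a fall in risk aversion can destroy uniqueness, and no proportional penalty with $\delta>0$ guarantees it for logarithmic utility.

Our third result concerns general utility functions satisfying the Inada conditions. Let all agents share the utility function, the beliefs and the discount rate, and let default lead to autarky. Then every economy has at most one equilibrium allocation if and only if relative risk aversion is identically two.

The positive result rests on duality. The dual of an agent's problem is a singular control problem for a non-decreasing multiplier $\mathcal Z$. We find that its integrand is jointly convex in $\mathcal Z^{1/\gamma}$ and the square root of the state price density precisely when $\delta\le\bar\delta(\gamma)$. For the negative results, we construct economies in which a binding welfare constraint makes a group of agents spend more when its Pareto weight is lower.

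Our study is related to three lines of work. First, cumulative multipliers are used by He and Pagès (1993), Miao and Zhang (2015), Marcet and Marimon (2019) and Jeon and Kwak (2022), and the variable $\mathcal Z^{1/\gamma}$ appears in Chien and Lustig (2010). Second, Bloise et al. (2013) show that equilibria with endogenous debt limits are indeterminate when present values may be infinite. Our definition excludes that source of multiplicity, and the equilibria we construct are constrained efficient. Third, Toda and Walsh (2024) survey uniqueness in economies without welfare constraints. The closest result is that of Codenotti et al. (2005), who convexify exchange economies with constant elasticities of substitution at least $1/2$ by a power change of the price variables. We borrow that idea, as well as the use of mirror-image agents in examples of multiplicity (see Toda and Walsh (2017)). To our knowledge, the threshold (1), the failure of uniqueness at low risk aversion, and the classification of utility functions are new.

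Section 2 describes the economy, and Section 3 solves the agent's problem by duality. Section 4 compares solutions at different prices. The main theorems are in Section 5, their implications are in Section 6, and Section 7 concludes. The Appendix contains the proofs.

## 2 Model

There are $N$ agents and one perishable good. The space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\mathbb P)$ satisfies the usual conditions. All processes are progressively measurable, and we identify those that agree $dt\otimes d\mathbb P$-almost everywhere. We write
$$\langle f\rangle:=\mathbb E\left[\int_0^\infty f_t\,dt\right].$$

**Preference:** Agent $i$ ranks consumption plans by
$$U_i(c)=\langle D^iu_i(c)\rangle,$$
where the *weight* $D^i$ is a positive process. The standard case is $D^i_t=e^{-\beta t}$. A general weight accommodates subjective beliefs, impatience and taste shocks.

**Income and Welfare Constraints:** Agent $i$ has income $e^i$ and would consume $d^i$ after default, where $0<d^i\le e^i$. Her welfare constraint is
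$$\mathbb E_t\left[\int_t^\infty D^i_su_i(c_s)\,ds\right]\ge\mathbb E_t\left[\int_t^\infty D^i_su_i(d^i_s)\,ds\right]\quad\text{for all }t\ge0. \tag{2}$$
A positive process $c$ belongs to the admissible class $\mathcal A_i$ if $\langle D^iu_i(c)^-\rangle<\infty$ and (2) holds.

**Financial Market:** The market is complete. A *state price density* is a positive process $\mathcal H$ with $\langle\mathcal He^i\rangle<\infty$ for every $i$.

**Utility Functions:** The following assumptions are always in force.

**Assumption 1.** *Each $u_i:(0,\infty)\to\mathbb R$ is $C^1$, strictly increasing and strictly concave, with $u_i'(0+)=\infty$ and $u_i'(\infty)=0$.*

**Assumption 2.** *$\langle D^i|u_i(d^i)|\rangle<\infty$ for every $i$.*

We write $I=(u')^{-1}$. CRRA utility means $u(c)=c^{1-\gamma}/(1-\gamma)$, or $\log c$ when $\gamma=1$.

**Remark 1.** *The choice $d^i=\delta e^i$ gives limited commitment with a proportional penalty. The choice $D_t^i=e^{-\beta t}$, $d^i\equiv u_i^{-1}(\beta P)$ gives the constant floor $P$ of Jeon and Kwak (2022), provided this constant does not exceed income.*

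**Problem 1 (Primal Problem).** *Given $\mathcal H$, maximize $U_i(c)$ over $c\in\mathcal A_i$ subject to $\langle\mathcal Hc\rangle\le\langle\mathcal He^i\rangle$.*

**Definition 1.** *An equilibrium is a state price density $\mathcal H$ together with solutions $c^1,\dots,c^N$ of Problem 1 such that $\sum_ic^i=\sum_ie^i$.*

We proceed in three steps.

(1) We characterize the solution of Problem 1 through a non-decreasing multiplier.

(2) We locate the parameters for which the dual integrand is convex, and deduce an inequality that can be summed over agents.

(3) For all other parameters we build an economy with two equilibria.

## 3 A Dual Optimization Problem

Fix an agent and drop her index. The *surplus flow* of a plan $c$ is
$$v=D\,(u(c)-u(d)).$$
For $z\ge0$, let $\Pi(z)$ be the set of adapted, right-continuous, non-decreasing real processes with initial value at least $z$. These processes serve as test functions for (2).

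**Lemma 1.**

*(a) If $c\in\mathcal A$, $A\in\Pi(0)$ and $\langle(1+A)v^+\rangle<\infty$, then $Av$ is integrable and $\langle Av\rangle\ge0$.*

*(b) If $v$ is integrable and $\langle Av\rangle\ge0$ for all bounded $A\in\Pi(0)$, then $c\in\mathcal A$.*

*Proof.* Appendix A. □

We say that $c\in\mathcal A$ is *supported by* $(\mathcal H,z)$ if $\langle\mathcal Hc\rangle<\infty$ and the *multiplier* $\mathcal Z:=\mathcal H/(Du'(c))$ satisfies
$$\mathcal Z\in\Pi(z),\qquad\langle(1+\mathcal Z)|v|\rangle<\infty,\qquad\langle(\mathcal Z-z)v\rangle=0. \tag{3}$$
The number $z$ is the agent's initial Pareto weight. The last condition is complementary slackness.

**Proposition 1.** *Let $c$ be supported by $(\mathcal H,z)$, and suppose that $z>0$ or that $u<0$. Then every $\hat c\in\mathcal A$ with $\hat c\neq c$ and $\langle\mathcal H\hat c\rangle<\infty$ has finite utility and satisfies*
$$z\,(U(\hat c)-U(c))<\langle\mathcal H(\hat c-c)\rangle.$$
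*In particular, if $\langle\mathcal H(c-e)\rangle=0$, then $c$ is the unique solution of Problem 1.*

*Proof.* Appendix B. □

For the rest of this section, utility is CRRA with $\gamma>1$. The Lagrangian of Problem 1 has integrand $\mathcal Zv+\mathcal H(e-c)$. Introduce
$$h=\sqrt{\mathcal H},\qquad b=\mathcal Z^{1/\gamma},\qquad\kappa=\frac\gamma{\gamma-1},\qquad\mu=Dd^{1-\gamma},\qquad\xi=D^{1/\gamma}h^{2/\kappa}.$$
The integrand is maximized at
$$c=D^{1/\gamma}\,b\,h^{-2/\gamma}, \tag{4}$$
and its maximum is
$$G(h,b)=eh^2-\kappa D^{1/\gamma}b\,h^{2/\kappa}+\frac{\mu\,b^\gamma}{\gamma-1}. \tag{5}$$
For $h,b>0$, with $c$ as in (4) and $v$ its surplus flow, direct calculation gives
$$h^2c=b\xi,\qquad G=b^\gamma v+h^2(e-c),\qquad G_h=2h(e-c),\qquad G_b=\gamma b^{\gamma-1}v. \tag{6}$$
Let $\|b\|=\langle\mu|b|^\gamma\rangle^{1/\gamma}$. Constants have finite norm by Assumption 2.

**Problem 2 (Dual Problem).** *Given $\mathcal H$ and $a\ge0$, minimize $\langle G(h,b)\rangle$ over $\mathcal K(a):=\{b\in\Pi(a):\|b\|<\infty\}$.*

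**Proposition 2.** *Problem 2 has a unique solution $b^a$, and*
$$\langle G_b(h,b^a)(b-b^a)\rangle\ge0\quad\text{for all }b\in\mathcal K(a). \tag{7}$$
*Let $c^a$ be the corresponding plan (4).*

*(a) For $a>0$, the plan $c^a$ is admissible and supported by $(\mathcal H,a^\gamma)$.*

*(b) $\langle\mathcal Hc^0\rangle\le\langle\mathcal Hd\rangle$, with equality only if $c^0=d$.*

*(c) Problem 1 has a unique solution. It exhausts the budget and equals $c^a$ for some $a\ge0$. If $a=0$, then $c^0=d=e$.*

*Proof.* Appendix C. □

## 4 Solution Analysis

The threshold (1) enters through the following lemma, which is a statement at a fixed date and state.

**Lemma 2.** *Let $1<\gamma\le2$. The function $G$ is convex on $[0,\infty)^2$ if and only if $d\le\bar\delta(\gamma)e$. If in addition $d<e$, it is strictly convex.*

*Proof.* Appendix D. □

The set $\mathcal K(1)$ is convex and does not depend on prices. This lets us compare an agent's choices at two price systems without knowing where her constraint binds in either.

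**Proposition 3.** *Let utility be CRRA with $1<\gamma\le2$, and let $d\le\bar\delta(\gamma)e$. If $c$ and $c'$ solve Problem 1 at $\mathcal H$ and $\mathcal H'$, then*
$$\big\langle\sqrt{\mathcal H\mathcal H'}\,(c+c'-2e)\big\rangle\ge0. \tag{8}$$
*Equality implies $U(c)=U(c')$. If $d<e$, equality also implies that $\mathcal H'/\mathcal H$ is constant.*

*Proof.* Appendix E. □

We turn to the source of multiplicity. Fix $u$, $\delta\in(0,1]$ and $\beta>0$. Call a process *simple* if it is right-continuous and takes finitely many positive values.

A *block* is a deterministic economy with $2K$ positions, $K$ on side $0$ and $K$ on side $1$. Position $j$ has utility function $u$, weight $e^{-\beta t}\psi^j_t$, income $e^j$ and default consumption $\delta e^j$, where $\psi^j$ and $e^j$ are simple.

For positive $z=(z_0,z_1)$, a *$z$-allocation* consists of a simple price $p$ and simple market-clearing plans such that each plan on side $k$ is supported by $(e^{-\beta t}p,z_k)$. Budgets need not balance. The net expenditure of side $0$ is
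$$f=\int_0^\infty e^{-\beta t}p_t\sum_{j\text{ on side }0}(c^j_t-e^j_t)\,dt,$$
and that of side $1$ is $-f$.

**Definition 2.** *A block is reversing if, for some $\lambda>1$, it has a $(1,\lambda)$-allocation with net expenditure $f_-$ and a $(\lambda,1)$-allocation with net expenditure $f_+$ such that $f_->f_+$.*

In a reversing block, side $0$ spends more when it has the lower Pareto weight.

**Proposition 4.** *If a reversing block exists, then some economy with $2K$ agents, $u_i=u$ and $d^i=\delta e^i$ has two distinct equilibrium allocations. In this economy $\Omega$ is finite, and the processes $e^i$ and $e^{\beta t}D^i_t$ are simple. If every $\psi^j$ equals $1$, then $D^i_t=e^{-\beta t}$ for all $i$.*

*Proof.* Appendix F. □

To treat a general utility function, we use a characterization of $-1/c$.

**Lemma 3.** *Suppose that $u$ is not of the form $k_0-k_1/c$. Then at least one of the following holds.*

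*(i) There are $0<c_-<c_+$ with $c_-\sqrt{u'(c_-)}>c_+\sqrt{u'(c_+)}$.*

*(ii) There are $0<c_+<c_-<\bar e$ with*
$$\frac{u(\bar e)-u(c_-)}{\sqrt{u'(c_-)}}>\frac{u(\bar e)-u(c_+)}{\sqrt{u'(c_+)}}.$$

*Proof.* Appendix G. □

Alternative (i) is the familiar income effect of high risk aversion. Alternative (ii) operates through a binding welfare constraint.

**Proposition 5.**

*(a) If $\delta=1$ and $u$ is not of the form $k_0-k_1/c$, there is a reversing block with every $\psi^j=1$.*

*(b) Let $0<\delta<1$ and let $u$ be CRRA. If $\gamma\notin(1,2]$, or if $\gamma\in(1,2]$ and $\delta>\bar\delta(\gamma)$, there is a reversing block with $K=2$.*

*Proof.* Appendix H. □

## 5 Uniqueness Theorems and Equilibrium Allocations

We can now give the main results.

**Theorem 1.** *Suppose that each agent has CRRA utility with $1<\gamma_i\le2$ and that $d^i\le\bar\delta(\gamma_i)e^i$.*

*(a) There is at most one equilibrium allocation.*

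*(b) Suppose also that $d^i\le\delta e^i$ for all $i$ and some constant $\delta<1$, which is automatic if every $\gamma_i<2$. Then an equilibrium exists, and $\mathcal H$ is unique up to a positive constant factor.*

*Proof.* Appendix I. □

**Theorem 2.** *Let $\gamma>0$ and $0<\delta\le1$. The following are equivalent.*

*(i) Every economy in which all agents have CRRA coefficient $\gamma$ and $d^i=\delta e^i$, with arbitrary weights $D^i$, has at most one equilibrium allocation.*

*(ii) $1<\gamma\le2$ and $\delta\le\bar\delta(\gamma)$.*

*Proof.* Appendix J. □

**Theorem 3.** *Let $u$ satisfy Assumption 1 and let $\beta>0$. The following are equivalent.*

*(i) Every economy with $u_i=u$, $D^i_t=e^{-\beta t}$ and $d^i=e^i$ for all $i$ has at most one equilibrium allocation.*

*(ii) $u(c)=k_0-k_1/c$ for some $k_0\in\mathbb R$ and $k_1>0$.*

*Proof.* Appendix J. □

## 6 Examples and Implications

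**The size of the penalty.** The table gives the largest retained fraction of income that guarantees at most one equilibrium allocation.

| $\gamma$ | $\le1$ | $5/4$ | $4/3$ | $3/2$ | $9/5$ | $2$ | $>2$ |
|---|---|---|---|---|---|---|---|
| largest $\delta$ | none | $5/16$ | $1/2$ | $3/4$ | $\approx0.946$ | $1$ | none |

At $\gamma=2$, exclusion from the market suffices. At $\gamma=3/2$, default must also cost a quarter of income.

**Constant floors.** Let agent $i$ have CRRA coefficient $\gamma_i\in(1,2)$, discount rate $\beta_i>0$ and a constant floor $P_i<0$. If $u_i^{-1}(\beta_iP_i)\le\bar\delta(\gamma_i)e^i$ for every $i$, then Theorem 1 gives exactly one equilibrium, up to the scale of prices.

**Logarithmic utility.** Identical logarithmic agents have a unique equilibrium when (2) is absent. The block in Step 2 of Appendix H shows what the constraint changes. Side $0$ sets the price of early consumption, and side $1$ sets the price of late consumption. Side $0$ contains a saver with early income $\bar e$ and late income $g$, whose utility is held at her floor. In the limit taken there, the net expenditure of side $0$ is proportional to
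$$z_1\log\frac{\bar e\,z_0}{g\,z_1}.$$
This expression is larger at $(1,\lambda)$ than at $(\lambda,1)$ when $\log(\bar e/g)>2$ and $\lambda>1$ is close to one. A group with a low Pareto weight must buy expensive late goods to keep its saver from defaulting, and this expense justifies the low weight.

The agents in the resulting economy have the same preferences and the same law of income. Both equilibria are constrained efficient, as one sees by summing the inequality of Proposition 1 over agents.

**Investment.** Uniqueness survives when the agents can invest outside the economy. Let $\mathcal P$ be a set of state price densities that is closed under geometric means. In Definition 1, require $\mathcal H\in\mathcal P$ and replace market clearing by
$$\Big\langle\hat{\mathcal H}\sum_i(c^i-e^i)\Big\rangle\le0\quad\text{for all }\hat{\mathcal H}\in\mathcal P. \tag{9}$$

**Corollary 1.** *Under the hypotheses of Theorem 1(a), this economy has at most one equilibrium allocation.*

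*Proof.* Appendix I. □

For example, let $\mathcal H^0$ be the state price density of a Black–Scholes market in which incomes have finite value. Let $\mathcal P$ consist of the products of $\mathcal H^0$ with positive, bounded, adapted, non-increasing processes. Then (9) is the static form of the requirement that the group as a whole may invest but may not hold negative wealth (see He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998)).

## 7 Concluding Remarks

We have found the exact region of risk aversion and proportional default penalty in which complete-market CRRA economies with welfare constraints and arbitrary weights have at most one equilibrium allocation with finite present values. With identical preferences and default to autarky, relative risk aversion two is the only specification in the Inada class that gives this guarantee.

Three limits should be noted. We do not claim existence when $\delta=1$. For $\delta<1$ our counterexamples use agent-specific weights, so the region of uniqueness may be larger when all weights coincide. Finally, the number of agents in the counterexamples for Theorem 3 depends on $u$.

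## References

Alvarez, F. and Jermann, U. (2000). Efficiency, equilibrium, and asset pricing with risk of default. *Econometrica*, 68(4):775–797.

Bloise, G., Reichlin, P., and Tirelli, M. (2013). Fragility of competitive equilibrium with risk of default. *Review of Economic Dynamics*, 16(2):271–295.

Chien, Y. and Lustig, H. (2010). The market price of aggregate risk and the wealth distribution. *Review of Financial Studies*, 23(4):1596–1650.

Codenotti, B., McCune, B., Penumatcha, S., and Varadarajan, K. (2005). Market equilibrium for CES exchange economies: existence, multiplicity, and computation. *FSTTCS 2005, Lecture Notes in Computer Science*, 3821:505–516.

Dana, R.-A. (1993). Existence and uniqueness of equilibria when preferences are additively separable. *Econometrica*, 61(4):953–957.

El Karoui, N. and Jeanblanc-Picqué, M. (1998). Optimization of consumption with labor income. *Finance and Stochastics*, 2(4):409–440.

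Ha, G., Jeon, J., and Kim, T. (2026). Consumption and investment when welfare floors change over time. arXiv:2610.09263.

He, H. and Pagès, H. (1993). Labor income, borrowing constraints, and equilibrium asset prices. *Economic Theory*, 3(4):663–696.

Jeon, J. and Kwak, M. (2022). Optimal consumption and investment with welfare constraints. Version of May 26, 2022.

Kehoe, T. and Levine, D. (1993). Debt-constrained asset markets. *Review of Economic Studies*, 60(4):865–888.

Marcet, A. and Marimon, R. (2019). Recursive contracts. *Econometrica*, 87(5):1589–1631.

Miao, J. and Zhang, Y. (2015). A duality approach to continuous-time contracting problems with limited commitment. *Journal of Economic Theory*, 159:929–988.

Negishi, T. (1960). Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica*, 12:92–97.

Toda, A. A. and Walsh, K. J. (2017). Edgeworth box economies with multiple equilibria. *Economic Theory Bulletin*, 5:65–80.

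Toda, A. A. and Walsh, K. J. (2024). Recent advances on uniqueness of competitive equilibrium. arXiv:2402.00998.

# Appendix

## A Proof of Lemma 1

**(a):** The flow $v$ is integrable. Suppose first that $A$ is bounded, and put $A^n_t=A_{n\wedge2^{-n}\lfloor2^nt\rfloor}$. This is a finite sum of processes $\chi\mathbf 1_{[s,\infty)}$ with $\chi\ge0$ bounded and $\mathcal F_s$-measurable. Hence $\langle A^nv\rangle\ge0$ by (2). Since $A^n\to A$ almost everywhere, dominated convergence gives $\langle Av\rangle\ge0$.

For general $A$ we obtain $\langle(A\wedge n)v^-\rangle\le\langle Av^+\rangle$, and we let $n\to\infty$.

**(b):** Take $A=\mathbf 1_B\mathbf 1_{[t,\infty)}$ with $B\in\mathcal F_t$.

## B Proof of Proposition 1

Let $\hat v$ be the surplus flow of $\hat c$. Concavity and the definition of $\mathcal Z$ give
$$\mathcal Z\hat v\le\mathcal Zv+\mathcal H(\hat c-c),$$
with strict inequality where $\hat c\ne c$. Thus $\langle\mathcal Z\hat v^+\rangle<\infty$.

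We also have $\langle\hat v^+\rangle<\infty$. This follows from $\mathcal Z\ge z$ if $z>0$, and from $\hat v\le-Du(d)$ if $u<0$. Lemma 1(a) with $A=\mathcal Z-z$, together with (3), now yields
$$z\langle\hat v\rangle\le\langle\mathcal Z\hat v\rangle<z\langle v\rangle+\langle\mathcal H(\hat c-c)\rangle.$$
This is the asserted inequality. If $c$ exhausts the budget and $z>0$, every other affordable admissible plan has lower utility. If $z=0$, there is no other affordable admissible plan.

## C Proof of Proposition 2

Since $\xi=\mu^{1/\gamma}(\mathcal Hd)^{1/\kappa}$, Hölder's inequality gives
$$\langle|b|\xi\rangle\le\|b\|\,\langle\mathcal Hd\rangle^{1/\kappa}. \tag{10}$$
The objective of Problem 2 equals $\langle\mathcal He\rangle-\kappa\langle b\xi\rangle+\|b\|^\gamma/(\gamma-1)$. It is therefore continuous, Gâteaux differentiable, strictly convex and coercive on the reflexive space $L^\gamma(\mu\,dt\,d\mathbb P)$.

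The convex set $\mathcal K(a)$ is closed. Indeed, a norm limit $b$ is an almost everywhere limit along a subsequence. So almost every path of $b$ agrees almost everywhere with a non-decreasing function that is at least $a$. Its right-continuous version $\lim_nn\int_t^{t+1/n}b_s\,ds$ is adapted by the usual conditions. Existence, uniqueness and (7) follow.

**(a):** Write $b=b^a$ and $\mathcal Z=b^\gamma$. By (10), $G_b$, $bG_b$ and $\mathcal Hc^a$ are integrable. By (6) and $b\ge a>0$, so are $v$ and $\mathcal Zv$.

Let $A\in\Pi(0)$ be bounded and put $b_\varepsilon=(b^\gamma+\varepsilon A)^{1/\gamma}\in\mathcal K(a)$. The quotients $(b_\varepsilon-b)/\varepsilon$ are uniformly bounded and converge to $A/(\gamma b^{\gamma-1})$ as $\varepsilon\downarrow0$. Then (6) and (7) give $\langle Av\rangle\ge0$. By Lemma 1, $c^a\in\mathcal A$ and $\langle(\mathcal Z-a^\gamma)v\rangle\ge0$.

Next put $b_\varepsilon=((1-\varepsilon)b^\gamma+\varepsilon a^\gamma)^{1/\gamma}\in\mathcal K(a)$. Since $0\le b-b_\varepsilon\le\varepsilon b$, dominated convergence in (7) gives $\langle(\mathcal Z-a^\gamma)v\rangle\le0$. This proves (3).

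**(b):** The set $\mathcal K(0)$ is a cone, so (7) gives $\langle b^0\xi\rangle=\|b^0\|^\gamma$. By Young's inequality,
$$b^0\xi\le\frac{\mu(b^0)^\gamma}{\gamma}+\frac{\mathcal Hd}{\kappa},$$
with equality exactly where $c^0=d$. Integrating gives $\langle\mathcal Hc^0\rangle=\langle b^0\xi\rangle\le\langle\mathcal Hd\rangle$, together with the equality case.

**(c):** Let $a_n\to a$. The sequence $b^{a_n}$ is bounded by coercivity, and its weak limit points lie in $\mathcal K(a)$. Comparing $b^{a_n}$ with $b^a+a_n-a$ and using weak lower semicontinuity shows that every such limit point solves Problem 2. Hence $b^{a_n}\to b^a$ weakly.

By (10), the cost $\langle\mathcal Hc^a\rangle=\langle b^a\xi\rangle$ is continuous in $a$. It is at least $a\langle\xi\rangle$, and at $a=0$ it is at most $\langle\mathcal He\rangle$. So it equals $\langle\mathcal He\rangle$ for some $a\ge0$.

If $a>0$, apply (a) and Proposition 1. If $a=0$, then (b) forces $c^0=d=e$. This plan has $v=0$ and is supported by $(\mathcal H,0)$, so Proposition 1 applies again.

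## D Proof of Lemma 2

For $h,b>0$, with $c$ as in (4),
$$G_{hh}=2e+2\Big(\frac2\gamma-1\Big)c,\qquad G_{hb}=-\frac{2hc}b,\qquad G_{bb}=\frac{\gamma h^2c^\gamma d^{1-\gamma}}{b^2}.$$
The diagonal entries are positive, and the determinant is
$$\frac{2h^2c^\gamma d^{1-\gamma}}{b^2}\Big[\gamma e+(2-\gamma)c-2d^{\gamma-1}c^{2-\gamma}\Big].$$
The weighted arithmetic–geometric mean inequality gives
$$\gamma e+(2-\gamma)c=(\gamma-1)\kappa e+(2-\gamma)c\ge(\kappa e)^{\gamma-1}c^{2-\gamma},$$
with equality at $c=\kappa e$. The determinant is therefore non-negative everywhere if and only if $2d^{\gamma-1}\le(\kappa e)^{\gamma-1}$, which is $d\le\bar\delta(\gamma)e$. Convexity extends to the closed quadrant by continuity.

Assume this condition. If $\gamma=2$ and $d<e$, the determinant is positive. If $\gamma<2$, it can vanish only on the curve $b=\kappa eD^{-1/\gamma}h^{2/\gamma}$, which meets any line at most twice. On the two axes, $G$ is a positive multiple of $h^2$ or $b^\gamma$. Thus $G$ is strictly convex on every segment.

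## E Proof of Proposition 3

The process $hh'e$ is integrable by the Cauchy–Schwarz inequality. We may assume that $hh'(c+c')$ is integrable, since otherwise the left side of (8) is $+\infty$. Let $(a,b)$ and $(a',b')$ be the dual solutions given by Proposition 2(c).

**Case 1: $a,a'>0$.** We have $G(t^{\gamma/2}h,tb)=t^\gamma G(h,b)$ for $t>0$. Multiplying $\mathcal H$ and $\mathcal H'$ by positive constants changes neither the plans nor the claims, so we may take $a=a'=1$.

Put $\zeta=(h,b)$ and $\zeta'=(h',b')$. By Lemma 2 and (7),
$$R:=G(\zeta')-G(\zeta)-\nabla G(\zeta)\cdot(\zeta'-\zeta)\ge0,\qquad\eta:=\langle G_b(\zeta)(b'-b)\rangle\ge0.$$
From (3), (6) and budget balance, $\langle G(\zeta)\rangle=U(c)-U(d)$ and $\langle hG_h(\zeta)\rangle=0$. The same identities hold for $\zeta'$. Integrating $R$ gives
$$U(c')-U(c)=\langle R\rangle+\eta+2\langle hh'(e-c)\rangle. \tag{11}$$
Define $R'$ and $\eta'$ by exchanging the two price systems. Adding the two versions of (11) gives
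$$2\langle hh'(c+c'-2e)\rangle=\langle R+R'\rangle+\eta+\eta'\ge0.$$

Suppose that equality holds, so that $R=0$ and $\eta=0$. Then $\zeta'$ minimizes the convex function $x\mapsto G(x)-\nabla G(\zeta)\cdot x$ on the open quadrant, so $\nabla G(\zeta')=\nabla G(\zeta)$. In particular $h(e-c)=h'(e-c')$, and
$$\langle hh'(e-c)\rangle=\langle\mathcal H'(e-c')\rangle=0.$$
Now (11) gives $U(c')=U(c)$. If $d<e$, strict convexity and $R=0$ give $h=h'$.

**Case 2: one of $a,a'$ is zero, say $a=0$.** Then $c=d=e$. This forces $\gamma=2$, since $\bar\delta(\gamma)<1$ for $\gamma<2$. By (4),
$$hh'(c+c'-2e)=Av',$$
where $v'$ is the surplus flow of $c'$ and $A=bb'\in\Pi(0)$ is positive almost everywhere. Lemma 1(a) gives (8).

Suppose $\langle Av'\rangle=0$. The terms $\langle(A\wedge\varepsilon)v'\rangle$ and $\langle(A-\varepsilon)^+v'\rangle$ are non-negative and sum to zero, so both vanish. Dividing the first by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\langle v'\rangle=0$. Thus $U(c')=U(d)=U(c)$.

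## F Proof of Proposition 4

Let $p_0$ solve $I(p_0)+I(p_0/\lambda)=2$, and put $\Delta=p_0(1-I(p_0))>0$. Define $t_0>0$ by
$$e^{\beta t_0}-1=\frac{\beta(f_--f_+)}{2K\Delta}. \tag{12}$$

There are two families of $K$ agents. Before $t_0$ the filtration is trivial, every income is $1$, and every weight is $e^{-\beta t}$. At $t_0$ a fair coin assigns one family to side $0$ and the other to side $1$. An independent uniform cyclic shift assigns the members of each family to the positions on its side. Thereafter an agent in position $j$ has income $e^j_{t-t_0}$ and weight $e^{-\beta t}\psi^j_{t-t_0}$.

Give the first family Pareto weight $z=1$ and the second $z=\lambda$. Before $t_0$, let $\mathcal H_t=e^{-\beta t}p_0$ and let each agent consume $I(p_0/z)$. From $t_0$ on, use the $(1,\lambda)$-allocation if the first family is on side $0$, and the $(\lambda,1)$-allocation otherwise, with $\mathcal H_t=e^{-\beta t}p_{t-t_0}$. Markets clear.

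The net expenditure of a member of the first family is
$$-\Delta\,\frac{1-e^{-\beta t_0}}\beta+e^{-\beta t_0}\,\frac{f_--f_+}{2K},$$
which vanishes by (12). That of a member of the second family is its negative.

Each multiplier equals $z$ before $t_0$ and follows the block afterwards, so (3) holds. The constraint (2) holds for $t\ge t_0$ because it holds in the block. For earlier dates, concavity gives $\mathcal Zv\ge\mathcal H(c-d)\ge\mathcal H(c-e)$, and hence
$$z\langle v\rangle=\langle\mathcal Zv\rangle\ge0.$$
The function $t\mapsto\mathbb E\int_t^\infty v_s\,ds$ is thus non-negative at $0$ and at $t_0$. It is monotone in between, because $v$ has constant sign there. So (2) holds at all dates.

By Proposition 1 we have an equilibrium. Exchanging the Pareto weights of the two families gives another, with different consumption before $t_0$.

## G Proof of Lemma 3

Suppose that (i) and (ii) both fail. If $u$ were unbounded above, (ii) would hold for large $\bar e$. So we may normalize $u(\infty)=0$.

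Letting $\bar e\to\infty$ in the negation of (ii) shows that $-u/\sqrt{u'}$ is non-increasing. Hence $\varphi=-1/u$ is positive and has the non-decreasing derivative $u'/u^2$. In particular $\varphi'$ is bounded near zero. Since $u'=\varphi'/\varphi^2$ tends to infinity at zero, $\varphi(0+)=0$. Convexity now gives $c\varphi'(c)\ge\varphi(c)$, that is, $cu'(c)\ge-u(c)$.

The negation of (i) says that $c^2u'(c)$ is non-decreasing. Therefore
$$-u(c)=\int_c^\infty u'(x)\,dx\ge c^2u'(c)\int_c^\infty x^{-2}dx=cu'(c).$$
Thus $cu'(c)=-u(c)$ for all $c$, and $u(c)=-k_1/c$. This contradicts the hypothesis.

## H Proof of Proposition 5

**(a):** Here $\delta=1$ and every $\psi^j=1$. We use two kinds of auxiliary positions.

An *idle position* consumes its income. Its surplus flow is zero, so it is supported whenever $p/u'(e^j)$ is non-decreasing and at least the Pareto weight of its side.

A *pair with mean $m$* consists of two positions whose incomes alternate between $m/2$ and $3m/2$ on intervals of length $\tau$, in opposite phase. Put
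$$\eta(m)=\tfrac12\Big(u(m)-\tfrac12u(m/2)-\tfrac12u(3m/2)\Big)>0.$$
As $\tau\to0$, the value $\beta\int_t^\infty e^{-\beta(s-t)}u(e^j_s)\,ds$ tends to $u(m)-2\eta(m)$, uniformly in $t$. Once $m$ is fixed, we take $\tau$ so small that a simple plan is admissible for both positions whenever
$$\beta\int_t^\infty e^{-\beta(s-t)}u(c_s)\,ds\ge u(m)-\eta(m)\quad\text{for all }t. \tag{13}$$

**Step 1: alternative (i) of Lemma 3 holds.** Choose $e_0\in(0,c_-)$ so small that
$$(c_--e_0)\sqrt{u'(c_-)}>(c_+-e_0)\sqrt{u'(c_+)}. \tag{14}$$
Let $K$ be even. Side $0$ has one buyer with constant income $e_0$ and $K-1$ idle positions. Side $1$ has $K/2$ pairs with mean $m$.

Put $m_\pm=m-(c_\pm-e_0)/K$. By the Inada conditions we can choose $m$ so that $m_\pm>0$ and
$$u'(m_-)u'(m_+)=u'(c_-)u'(c_+).$$
Define $\lambda=u'(c_-)/u'(m_-)=u'(m_+)/u'(c_+)$. As $K\to\infty$, both $m$ and $m_\pm$ tend to $I\big(\sqrt{u'(c_-)u'(c_+)}\big)$, and $\lambda\to\sqrt{u'(c_-)/u'(c_+)}>1$.

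For $z=(1,\lambda)$, take $p=u'(c_-)$, and let the buyer consume $c_-$ and each position on side $1$ consume $m_-$. For $z=(\lambda,1)$, take $p=\lambda u'(c_+)$, with consumptions $c_+$ and $m_+$. Markets clear, and the multipliers of these positions equal their Pareto weights.

The buyer's surplus flow is positive, and (13) holds for large $K$. A large constant income makes the idle positions supported. Finally,
$$\beta f_-=u'(c_-)(c_--e_0),\qquad\beta f_+=\lambda u'(c_+)(c_+-e_0).$$
By (14), $f_->f_+$ for large $K$.

**Step 2: alternative (ii) of Lemma 3 holds.** Put
$$g=I\big(\sqrt{u'(c_-)u'(c_+)}\big),\qquad\lambda=\sqrt{u'(c_+)/u'(c_-)}>1.$$
Write $c_z=c_-$ for $z=(1,\lambda)$ and $c_z=c_+$ for $z=(\lambda,1)$. In both cases $u'(c_z)=u'(g)z_0/z_1$. By (ii), there are compact intervals $J_z\subset(0,\bar e)$, with $c_z$ in their interiors, such that
$$\lambda\,(u(\bar e)-u(x_-))>u(\bar e)-u(x_+)\quad\text{for all }x_-\in J_{(1,\lambda)},\ x_+\in J_{(\lambda,1)}. \tag{15}$$

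*The block.* Time has an early phase $[0,t_1)$ and a late phase $[t_1,\infty)$. The ratio of their discounted lengths is $\varepsilon=e^{\beta t_1}-1$. Let $y>0$ and $m=I(y)$. Listing early and late incomes, the positions are:

- on side $0$, one saver with income $(\bar e,g)$ and $K-1$ buyers with income $(m,E_2)$;
- on side $1$, one pair with mean $m$ and $K-2$ idle positions with income $(E_1,E_2)$.

We shall choose $y,\varepsilon,K,E_1,E_2$ in this order, each time for both values of $z$ at once.

*The allocation.* Let $x\in J_z$ be the saver's early consumption. Define her late consumption $\tilde x$, the late consumption $\tilde m$ of each member of the pair, and the early and late prices $p_1,p_2$ by
$$u(\tilde x)=u(g)+\varepsilon(u(\bar e)-u(x)),\qquad\tilde m=m-\frac{\tilde x-g}2,\qquad p_2=z_1u'(\tilde m),\qquad p_1=p_2\frac{u'(x)}{u'(\tilde x)}.$$
These are well defined for small $\varepsilon$. Early consumption is $I(p_1/z_0)$ for the buyers and $I(p_1/z_1)$ for the pair. The buyers consume their income in the late phase. The late market then clears, and the early market clears if
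$$(K-1)\big(I(p_1/z_0)-m\big)=\bar e-x+2\big(m-I(p_1/z_1)\big). \tag{16}$$
When (16) holds, computing $f$ from side $1$ gives
$$f=\frac{\varepsilon y\,e^{-\beta t_1}}{\beta}\,\Phi_z(x),\qquad\Phi_z(x):=\frac{p_2}y\,\frac{\tilde x-g}\varepsilon+\frac{2p_1}y\big(m-I(p_1/z_1)\big).$$

*Limits.* Put $r_y(x)=I(y)-I(yu'(x)/u'(g))$. As $\varepsilon\to0$, uniformly on $J_z$, we have
$$\tilde x\to g,\qquad\tilde m\to m,\qquad p_2\to z_1y,\qquad p_1\to z_0y\,\frac{u'(x)}{u'(c_z)},$$
$$\Phi_z(x)\to\frac{z_1}{u'(g)}\Big[u(\bar e)-u(x)+2u'(x)r_y(x)\Big].$$
The right side of (16) tends to $\bar e-x+2r_y(x)$. Moreover, $r_y\to0$ uniformly on $J_z$ as $y\to\infty$.

*Choice of parameters.* By (15) and these limits, taking first $y$ large and then $\varepsilon$ small ensures the following.

1. $\min\Phi_{(1,\lambda)}>\max\Phi_{(\lambda,1)}$ on the respective intervals.
2. The right side of (16) is positive on $J_z$.
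3. $p_2/u'(\tilde x)>z_0$ on $J_z$.
4. $I(p_1/z_0)-m$ is negative at the left end of $J_z$ and positive at the right end.
5. The pair's plan satisfies (13).

For property 5, note that $\tilde m\to m$, while the early utility stays bounded and has weight at most $\varepsilon$.

None of these quantities depends on $K$. By properties 2 and 4 and the intermediate value theorem, (16) has a solution $x\in J_z$ once $K$ is large. Fix such a $K$ and these solutions. Then choose $E_1$ and $E_2$ with $\lambda\le p_1/u'(E_1)\le p_2/u'(E_2)$ for both values of $z$.

*Verification.* The saver's surplus flow is negative early and positive late, with total zero. Hence (2) holds for her. Her multiplier is the constant $p_2/u'(\tilde x)>z_0$, so (3) holds as well.

The buyers have positive surplus flow and multiplier $z_0$ in the early phase, by (16) and property 2. In the late phase they have zero surplus flow and a multiplier at least $z_0$. The pair has multiplier $z_1$ throughout and is admissible by property 5. The idle positions are supported by the choice of $E_1$ and $E_2$. Property 1 gives $f_->f_+$.

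**(b):** Choose $w>1$ and $d_2\in(0,1)$ such that
$$1-\frac{d_2}\delta>\frac2\gamma\Big(1-\frac1w\Big),\qquad\text{and}\qquad d_2>w^{-1/(\gamma-1)}\ \text{ if }\gamma>1. \tag{17}$$
This is possible in each case.

- If $\gamma\le1$, take $w$ near $1$ and $d_2$ near $0$.
- If $\gamma>2$, take $w$ large and $d_2$ just above $w^{-1/(\gamma-1)}$.
- If $1<\gamma\le2$, take $w=2$ and $d_2$ just above $2^{-1/(\gamma-1)}$. At that limiting value, the first inequality is exactly $\delta>\bar\delta(\gamma)$.

There is $d_1>w-1$ with
$$(w-1)^\gamma\,[u(d_1)-u(w-1)]=u(1)-u(d_2).$$
For $\gamma\le1$ this holds because $u$ is unbounded above. For $\gamma>1$ the supremum of the left side is $(w-1)/(\gamma-1)$, which exceeds the right side by (17).

*The saver.* Use two phases of equal discounted length, so that $e^{-\beta t_1}=1/2$. On side $0$, place a saver with income $(d_1,d_2)/\delta$ and $\psi=\alpha((w-1)^\gamma,1)$, where $\alpha>0$. For a relative price $\rho=p_2/p_1$ near $1$, the implicit function theorem gives a smooth solution $(x_1(\rho),x_2(\rho))$ of
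$$x_1=(w-1)\rho^{1/\gamma}x_2,\qquad(w-1)^\gamma[u(x_1)-u(d_1)]+u(x_2)-u(d_2)=0,$$
equal to $(w-1,1)$ at $\rho=1$. This will be her consumption.

Differentiating at $\rho=1$ gives $x_1'+x_2'=0$ and $x_1'=(w-1)(1/\gamma+x_2')$. Thus $x_2'(1)=-(1-1/w)/\gamma$. Let $n(\rho)=x_2(\rho)-d_2/\delta$ be her late net purchase. Then (17) says that $n(1)+2n'(1)>0$. We can therefore fix $\lambda>1$ such that
$$\lambda n(\lambda)>n(1/\lambda), \tag{18}$$
and such that the solution is defined, with $x_1<d_1$, on a neighborhood of $[1/\lambda,\lambda]$.

*The other positions.* Let $M\ge1$. The second position on side $0$ has $\psi=(M^\gamma,M^{-\gamma})$ and income $(M,M^{-2})$. Both positions on side $1$ have $\psi=(M^{-\gamma},M^\gamma)$ and income $(M^{-2},M)$. For $z\in\{(1,\lambda),(\lambda,1)\}$, put
$$q_1=(z_0/p_1)^{1/\gamma},\qquad q_2=(z_1/p_2)^{1/\gamma},\qquad\ell=(z_1/z_0)^{1/\gamma},$$
so that $\rho=(\ell q_1/q_2)^\gamma$. With multipliers equal to their Pareto weights, these positions consume $(Mq_1,\,q_2/(\ell M))$ on side $0$ and $(\ell q_1/M,\,Mq_2)$ on side $1$.

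Market clearing reads
$$M(q_1-1)=\frac{d_1}\delta-x_1(\rho)+\frac2{M^2}-\frac{2\ell q_1}M,\qquad2M(q_2-1)=-n(\rho)+\frac1{M^2}-\frac{q_2}{\ell M}.$$
On a small closed square centered at $(1,1)$, the right sides are continuous and bounded uniformly in $M$. For large $M$, Brouwer's theorem therefore gives a solution with $q_1,q_2=1+O(1/M)$.

*Verification.* Since $\delta<1$, for large $M$ these three positions consume at least $\delta$ times their income in each phase. So they are admissible and supported.

The saver's surplus flow is negative early and has total zero, so her plan is admissible. Her multiplier is the constant $p_2x_2^\gamma/\alpha$. It exceeds $z_0$ when $\alpha$ is small, and $\alpha$ affects no price or consumption. Thus she is supported too.

Finally, computing $f$ from side $1$ gives
$$2\beta f=-2p_2M(q_2-1)+O(1/M)\longrightarrow z_1\,n(z_1/z_0)\quad\text{as }M\to\infty.$$
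By (18), $f_->f_+$ for large $M$.

## I Proof of Theorem 1 and Corollary 1

**(a) and Corollary 1:** Let $(\mathcal H,(c^i))$ and $(\mathcal H',(c'^i))$ be equilibria. Market clearing, or (9), gives
$$\sum_i\big\langle\sqrt{\mathcal H\mathcal H'}\,(c^i+c'^i-2e^i)\big\rangle\le0.$$
By Proposition 3 every term vanishes, and $U_i(c'^i)=U_i(c^i)$ for all $i$.

The solution of Problem 1 at $\mathcal H$ is unique and exhausts the budget. Hence $\langle\mathcal H(c'^i-e^i)\rangle\ge0$, with strict inequality unless $c'^i=c^i$. These terms have a non-positive sum, again by market clearing or (9). So $c'^i=c^i$ for all $i$.

**(b):** Uniqueness of prices follows from the last assertion of Proposition 3. For existence we use the method of Negishi (1960) on the dual side.

**Step 1: market clearing.** Write
$$b\xi=\big(\delta^{(\gamma-1)/2}\mu b^\gamma\big)^{1/\gamma}\big(\delta^{-1/2}h^2d\big)^{1/\kappa}.$$
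Young's inequality and $d\le\delta e$ give
$$(1-\sqrt\delta)\,eh^2+\big(1-\delta^{(\gamma-1)/2}\big)\frac{\mu b^\gamma}{\gamma-1}\le G(h,b)\le eh^2+\frac{\mu b^\gamma}{\gamma-1}. \tag{19}$$

For $\zeta=(h,b_1,\dots,b_N)$, put $\mathcal G(\zeta)=\sum_iG_i(h,b_i)$. This integrand is strictly convex by Lemma 2. For $a$ in the unit simplex of $\mathbb R^N$, minimize $\langle\mathcal G(\zeta)\rangle$ over $b_i\in\mathcal K_i(a_i)$ and $h\ge0$ with $\langle h^2\sum_ie^i\rangle<\infty$. The feasible set is closed and convex in a reflexive space. The objective is coercive by (19) and lower semicontinuous by Fatou's lemma. So there is a unique minimizer $\zeta(a)$.

Its component $h$ minimizes $\mathcal G$ pointwise, given the $b_i$. Otherwise, substituting the pointwise minimizer would lower the objective, and the result would be feasible by (19). Now $\partial_h\mathcal G=2h\sum_i(e^i-c^i)$ with $c^i$ as in (4). Since some $a_i>0$, the sum $\sum_ic^i$ decreases strictly from $\infty$ to $0$ as $h$ increases. Hence $h>0$ and $\sum_ic^i=\sum_ie^i$.

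Thus $\mathcal H=h^2$ is a state price density, and each $b_i$ solves Problem 2. Define
$$T_i(a)=\langle\mathcal H(c^i-e^i)\rangle=\langle b_i\xi_i-e^ih^2\rangle.$$
Then $\sum_iT_i(a)=0$. By Proposition 2(b), $T_i(a)<0$ whenever $a_i=0$.

**Step 2: continuity of $T_i$.** Let $a^n\to a$. The sequence $\zeta(a^n)$ is bounded, by (19) and comparison with the constant process $(0,a^n)$. On bounded sets, shifting the $b_i$ by constants changes the objective by at most a fixed multiple of the size of the shift.

It follows that the minimum values converge, and that $\zeta^n=\zeta(a^n)+(0,a-a^n)$ is a minimizing sequence for the problem at $a$. The non-negative processes
$$\tfrac12\mathcal G(\zeta^n)+\tfrac12\mathcal G(\zeta(a))-\mathcal G\big(\tfrac12\zeta^n+\tfrac12\zeta(a)\big)$$
therefore tend to zero in $L^1$. Any subsequence has a further subsequence along which they tend to zero almost everywhere.

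At a fixed date and state, this expression is a continuous function of $\zeta^n$. It is positive away from $\zeta(a)$ and non-decreasing along rays from $\zeta(a)$. Hence $\zeta(a^n)\to\zeta(a)$ almost everywhere along that subsequence.

By (5) and (19), the integrand of $T_i$ is bounded in absolute value by a constant times $\mathcal G$. The integrals of $\mathcal G$ converge, so the generalized dominated convergence theorem gives $T_i(a^n)\to T_i(a)$.

**Step 3: budget balance.** The sets $C_i=\{a:T_i(a)\ge0\}$ are closed. By Step 1, each point $a$ of the simplex lies in some $C_i$ with $a_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma states that such sets have a common point.

At that point all $T_i$ vanish, because their sum is zero, and hence all $a_i$ are positive. By Propositions 1 and 2(a), each $c^i$ solves Problem 1. We have obtained an equilibrium.

## J Proof of Theorems 2 and 3

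In Theorem 3, suppose that (ii) holds. A positive affine change of $u$ affects neither preferences nor (2), since $\langle D^i\rangle<\infty$. So Theorem 1(a) applies with $\gamma_i=2$ and $\bar\delta(2)=1$. If (ii) fails, Propositions 5(a) and 4 give an economy of the required kind with two equilibrium allocations.

In Theorem 2, (ii) implies (i) by Theorem 1(a). Suppose that (ii) fails. If $\delta<1$, apply Propositions 5(b) and 4. If $\delta=1$, then $\gamma\ne2$, and Theorem 3 provides the counterexample. □
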